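# A PYTHAGOREAN PROOF OF THE GCV THEOREM

Claude

*Autonomous unpublished manuscript*

Let $y=g+\varepsilon$, where $\varepsilon$ has mean $0$ and covariance $\sigma^2I$, and estimate $g$ by $Ay$, where $A$ is a fixed $n\times n$ matrix with $\mu_1=\frac1n\operatorname{Tr}A\neq1$. The GCV theorem of Golub, Heath and Wahba compares the expected generalized cross-validation function $EV$ with the predictive risk $ET$. We prove it by noting that $ET-\sigma^2\mu_1^2$ and $(1-\mu_1)^2(EV-\sigma^2)$ both equal the squared altitude of one triangle, whose sides are the noise, the error and the residual. The same picture replaces the differentiation in their Bayesian theorem by the Cauchy–Schwarz inequality. It also shows that, for ridge regression or subset selection in a correctly specified model with $p<n$ regressors and $\sigma^2>0$, a minimizer of $EV$ has at most $n/(n-p)$ times the smallest risk in the family. For subset selection, with the empty subset allowed, this factor is attained.

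## 1. Introduction

We work with the model

$$y=g+\varepsilon,\qquad E\varepsilon=0,\qquad E\varepsilon\varepsilon^T=\sigma^2I, \tag{1.1}$$

where $g$ is a fixed $n$-vector, and with estimates $Ay$ of $g$, where $A$ is a fixed real $n\times n$ matrix. In ridge regression $g=X\beta$ for an $n\times p$ matrix $X$, and

$$A=A(\lambda)=X(X^TX+n\lambda I)^{-1}X^T. \tag{1.2}$$

We define $A(0)$ and $A(\infty)$ as limits. Put

$$\mu_1=\frac1n\operatorname{Tr}A,\qquad \mu_2=\frac1n\operatorname{Tr}A^TA,\qquad b^2=\frac1n\|(I-A)g\|^2,$$

with $\|\cdot\|$ the Euclidean norm. The predictive mean square error and, for $\mu_1\ne1$, the generalized cross-validation (GCV) function are

$$T=\frac1n\|Ay-g\|^2,\qquad V=\frac{\frac1n\|y-Ay\|^2}{(1-\mu_1)^2}. \tag{1.3}$$

The error $Ay-g$ has mean $(A-I)g$ and covariance $\sigma^2AA^T$, so

$$ET=b^2+\sigma^2\mu_2. \tag{1.4}$$

The main theorem of Golub, Heath and Wahba [4, Theorem 1] gives the exact relative difference between $EV-\sigma^2$ and $ET$, and shows that it is small when $\mu_1$ and $\mu_1^2/\mu_2$ are small. Their proof writes both $ET$ and $EV$ in terms of $b^2$, $\mu_1$ and $\mu_2$, subtracts, and regroups. See Craven and Wahba [2] for the corresponding result on splines.

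A second route starts from the relation behind Mallows' $C_L$ [9],

$$\frac1nE\|y-Ay\|^2=ET+\sigma^2(1-2\mu_1). \tag{1.5}$$

One obtains (1.5) by expanding a square, as in [1, Section 3.1], and must then reconcile $1-2\mu_1$ with the denominator $(1-\mu_1)^2$. See Jansen, Malfait and Bultheel [6] and Jansen [5] for treatments of GCV through its link with unbiased risk estimates.

The work closest to ours is that of Li [7,8]. He observed that $V$ is the mean squared residual of the "nil-trace" estimate $\bar Ay$, where $\bar A=(A-\mu_1I)/(1-\mu_1)$. Hence $V-\sigma^2$ is unbiased for the risk of $\bar Ay$. To reach the GCV theorem from there, one still has to compare the risks of $\bar Ay$ and $Ay$.

We shall show that a single orthogonality does both jobs. The vector $w$ in our proof equals $(1-\mu_1)(\bar Ay-g)$, so the second equality in (3.3) below is Li's observation. What we add is that the same splitting of the noise gives the first equality at no further cost. No formula for $EV$ is worked out, no cross term survives, no square is completed, and no second risk is evaluated.

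The earlier proofs are themselves short, so the saving in length is small. The equality of the outer members of (3.3) is equivalent to (1.5), and we do not claim it as a new formula. The simplification is that it is read off directly in the form the theorem needs.

Section 2 describes the triangle. Section 3 proves the GCV theorem and then applies the same picture to the minimizer of $EV$. Section 4 treats other families of estimates, and Section 5 gives an example in which our inefficiency bound is attained. The proof of Theorem 1 uses nothing that follows it, and no result from the references is assumed anywhere.

## 2. Noise, Error and Residual as the Sides of a Triangle

For random $n$-vectors with finite second moments, write

$$\langle u,v\rangle=\frac1nE\,u^Tv,\qquad |u|^2=\langle u,u\rangle.$$

By (1.1), for a fixed vector $c$ and a fixed matrix $M$,

$$\langle\varepsilon,\,c+M\varepsilon\rangle=\frac{\sigma^2}{n}\operatorname{Tr}M. \tag{2.1}$$

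The error $Ay-g$ and the residual $y-Ay$ add up to the noise $\varepsilon$. The three vectors therefore form a triangle, and by definition its squared sides are

$$|\varepsilon|^2=\sigma^2,\qquad |Ay-g|^2=ET,\qquad |y-Ay|^2=(1-\mu_1)^2EV.$$

We take $\varepsilon$ as the base and drop the altitude onto it.

## 3. The GCV Theorem and the Minimizer of $EV$

**Theorem 1.** (The GCV Theorem [4])

*Assume (1.1), $\mu_1\neq1$ and $ET>0$. Then*

$$\frac{ET-EV+\sigma^2}{ET}=\frac{-\mu_1(2-\mu_1)}{(1-\mu_1)^2}+\frac{\sigma^2}{b^2+\sigma^2\mu_2}\,\frac{\mu_1^2}{(1-\mu_1)^2}. \tag{3.1}$$

*If $0<\mu_1<1$, then also*

$$\frac{|ET-EV+\sigma^2|}{ET}<\Big(2\mu_1+\frac{\mu_1^2}{\mu_2}\Big)\frac1{(1-\mu_1)^2}. \tag{3.2}$$

**Proof.** The vector $w=(A-I)g+(A-\mu_1I)\varepsilon$ is orthogonal to $\varepsilon$, because $A-\mu_1I$ has trace zero. The error is $\mu_1\varepsilon+w$ and the residual is $(1-\mu_1)\varepsilon-w$. By Pythagoras' theorem,

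$$ET-\sigma^2\mu_1^2=|w|^2=(1-\mu_1)^2(EV-\sigma^2). \tag{3.3}$$

Divide by $(1-\mu_1)^2ET$ and subtract from $1$. In view of (1.4), this is (3.1). Then (3.2) follows from $0<\mu_1(2-\mu_1)<2\mu_1$ and $\sigma^2/(b^2+\sigma^2\mu_2)\le1/\mu_2$. ∎

**Remark:** This is the full statement of [4], including the extension of (3.1) to other matrices in Section 4 of that paper. The eigenvalues of a ridge matrix lie in $[0,1]$. For such a matrix our hypotheses exclude only $A=I$, $ET=0$ and, in (3.2), $A=0$. In each excluded case the assertion contains a division by zero.

**Remark:** Put $\rho=\mu_1^2/\mu_2$, with $\rho=0$ when $A=0$. By (1.4), $\sigma^2\mu_1^2\le\rho\,ET$. Thus (3.3), which does not require $ET>0$, gives

$$(1-\rho)\,ET\le(1-\mu_1)^2(EV-\sigma^2)\le ET. \tag{3.4}$$

This explains the two conditions in [4]. A small $\rho$ makes the error nearly perpendicular to the base, and so nearly as long as the altitude. A small $\mu_1$ makes the squared altitude nearly $EV-\sigma^2$.

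We turn to the minimizer of $EV$. Let $h$ be the right side of (3.2). If Theorem 1 applies at $\tilde\lambda$ and $\lambda^0$, and $EV(\tilde\lambda)\le EV(\lambda^0)$, then

$$(1-h(\tilde\lambda))\,ET(\tilde\lambda)\le EV(\tilde\lambda)-\sigma^2\le EV(\lambda^0)-\sigma^2\le(1+h(\lambda^0))\,ET(\lambda^0).$$

For $h(\tilde\lambda)<1$ this is the inefficiency bound of [4], obtained as it is there. Identity (3.3) also gives a bound whose factor does not involve the competing estimate.

**Corollary:** *Assume (1.1) with $\sigma^2>0$. Let $\tilde A$ and $A^0$ be fixed matrices, each with $0\le\mu_1<1$. Suppose that $\rho(\tilde A)<1$ and $EV(\tilde A)\le EV(A^0)$. Then*

$$ET(\tilde A)\le\max\Big\{\frac{EV(\tilde A)}{\sigma^2},\ \frac1{1-\rho(\tilde A)}\Big\}\,ET(A^0). \tag{3.5}$$

**Proof:** Let $m=\mu_1(\tilde A)$ and $D=EV(\tilde A)-\sigma^2$. By (3.3), $D\ge0$. The quadratic

$$f(t)=\sigma^2t^2+D(1-t)^2$$

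is least at $t_*=D/(\sigma^2+D)$. By (3.3) again, $ET(\tilde A)=f(m)$ and

$$ET(A^0)\ge f(\mu_1(A^0))\ge f(t_*)=D(1-t_*)=\frac{\sigma^2D}{EV(\tilde A)}.$$

If $m\le t_*$, then $ET(\tilde A)\le f(0)=D\le ET(A^0)\,EV(\tilde A)/\sigma^2$. If $m>t_*$, then (3.4) gives

$$(1-\rho(\tilde A))\,ET(\tilde A)\le D(1-m)^2\le D(1-t_*)\le ET(A^0).\qquad∎$$

**Remark:** The value $f(t_*)=\sigma^2-\sigma^4/EV(\tilde A)$ is the expected-value counterpart of the Stein risk estimate that Li [7] relates to GCV. Our bound, like that of [4], concerns the minimizer of $EV$. For the random minimizer of $V$ itself, see [8].

**Example 1.** Let $g=X\beta$, $p<n$ and $\sigma^2>0$, and let $\tilde\lambda$ minimize $EV(\lambda)$ over $0\le\lambda\le\infty$. Each $A(\lambda)$ has at most $p$ non-zero eigenvalues. Hence $\mu_1\le p/n$ and, by the Cauchy–Schwarz inequality, $\rho\le p/n$.

The matrix $A(0)$ is an orthogonal projection of some rank $k\le p$, and it fixes $g$. Its residual is $(I-A(0))\varepsilon$, so

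$$EV(\tilde\lambda)\le EV(0)=\frac{n\sigma^2}{n-k}\le\frac{n\sigma^2}{n-p}.$$

Both entries of the maximum in (3.5) are thus at most $n/(n-p)$, and

$$ET(\tilde\lambda)\le\frac n{n-p}\,\min_\lambda ET(\lambda). \tag{3.6}$$

This holds for every $n>p$. The corresponding example in [4] gives a factor $1+O(p/n)$ for fixed $p$ and large $n$.

Now let $\beta$ be random, and let $\mathcal E$ denote expectation over both $\beta$ and $\varepsilon$. Theorem 2 of [4] identifies the minimizers of $\mathcal ET$ and $\mathcal EV$ in the ridge family, by a differentiation for which it refers to [10]. In the triangle, $\mathcal ET$ measures the distance between the residual and the noise, and $\mathcal EV$ measures the angle between them. An orthogonal projection minimizes both. The half concerning $\mathcal ET$ is the classical orthogonality principle of linear estimation.

**Theorem 2.**

*Let $y=X\beta+\varepsilon$, with $\varepsilon$ as in (1.1) and $\sigma^2>0$. Let $\beta$ be independent of $\varepsilon$, with mean $0$ and covariance $aI$, $a>0$. Put $\lambda_*=\sigma^2/(na)$. Then $A(\lambda_*)$ minimizes both $\mathcal ET$ and $\mathcal EV$ among all fixed matrices $A$ with $\mu_1\ne1$. Unless $XX^T$ is a multiple of $I$, $\lambda_*$ is the only minimizer of either function over $0<\lambda<\infty$.*

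**Proof:** Use $\mathcal E$ in place of $E$ in the inner product. Let $C=\mathcal E\,yy^T=aXX^T+\sigma^2I$. Since $I-A(\lambda)=n\lambda(XX^T+n\lambda I)^{-1}$, the residual at $\lambda_*$ is $r_*=\sigma^2C^{-1}y$. We have

$$\mathcal E\,(\varepsilon-r_*)y^T=\sigma^2I-\sigma^2I=0,$$

so $\varepsilon-r_*$ is orthogonal to $My$ for every fixed matrix $M$.

For any residual $r=(I-A)y$, it follows that $\langle r,r_*\rangle=\langle r,\varepsilon\rangle=\sigma^2(1-\mu_1)$. By Pythagoras' theorem and the Cauchy–Schwarz inequality,

$$\mathcal ET=|\varepsilon-r_*|^2+|r-r_*|^2,\qquad \mathcal EV=\frac{\sigma^4|r|^2}{\langle r,r_*\rangle^2}\ge\frac{\sigma^4}{|r_*|^2}.$$

The first is least exactly when $r=r_*$, and the second exactly when $r$ is a non-zero multiple of $r_*$.

Since $C$ is invertible, a ridge residual is a multiple of $r_*$ only if $XX^T+n\lambda I$ is a multiple of $XX^T+n\lambda_*I$. For $\lambda\ne\lambda_*$ this forces $XX^T$ to be a multiple of $I$. ∎

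The exception is necessary: if $XX^T$ is a multiple of $I$, then $V(\lambda)=\frac1n\|y\|^2$ for every $\lambda>0$.

## 4. Subset Selection and Other Families of Estimates

Theorem 1 and the Corollary do not use the ridge form of $A$. Example 1 uses, besides $\sigma^2>0$, only two facts about the family:

1. Its members are symmetric, have eigenvalues in $[0,1]$, and have rank at most $p<n$.
2. One member is an orthogonal projection that fixes $g$.

In any such family, therefore, a minimizer of $EV$ has at most $n/(n-p)$ times the risk of any other member. When $g=X\beta$, this covers subset selection, principal components, ridge estimates on subsets, and unions of these families, provided the full least squares fit is among the candidates.

Identity (3.3) does not even require linearity. Let $\sigma^2>0$, let $\hat g$ be any estimate with finite second moments, and define

$$\mu_1=\langle\hat g,\varepsilon\rangle/\sigma^2.$$

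Then $n\mu_1$ is the covariance form of the degrees of freedom (see Efron [3]). The vector $w=\hat g-g-\mu_1\varepsilon$ is orthogonal to $\varepsilon$ by construction. If $\mu_1\neq1$, (3.3) follows as before, with $\hat g$ in place of $Ay$. In this generality $\mu_1$ may depend on unknown quantities, so $V$ need not be computable from the data.

## 5. A Numerical Example

We show that the factor $n/(n-p)$ cannot be lowered for subset selection when the empty subset is allowed. Let $1\le p<n$ and $\sigma^2=1$. Let $X$ have orthonormal columns, and take $\beta_j^2=n/(n-p)$ for every $j$. Least squares on any $k$ of the columns has

$$\mu_1=\mu_2=\frac kn,\qquad b^2=\frac{p-k}{n-p}.$$

From (1.4) and (3.3),

$$ET=\frac{p-k}{n-p}+\frac kn,\qquad EV=\frac n{n-p}\Big[1+\frac{k(p-k)}{(n-k)^2}\Big]. \tag{5.1}$$

Thus $EV$ is least at $k=0$ and at $k=p$. The risks there are $p/(n-p)$ and $p/n$, whose ratio is $n/(n-p)$. Table 1 gives the values for $n=4$, $p=2$.

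| $k$ | $\mu_1$ | $ET$ | $EV$ | Squared altitude (3.3) |
|---|---|---|---|---|
| 0 | 0 | 1 | 2 | 1 |
| 1 | 1/4 | 3/4 | 20/9 | 11/16 |
| 2 | 1/2 | 1/2 | 2 | 1/4 |

Table 1. Exact Values for Subsets of Size $k$

If the common value of the $\beta_j^2$ is reduced slightly, $EV$ decreases at $k=0$ and is unchanged at $k=p$. By continuity the empty subset becomes the only minimizer, and the ratio of risks is as close to $n/(n-p)$ as we wish. We do not claim that the factor is best possible for the ridge family alone.
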